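# Confounded Pure Exploration with Unknown Compliance

Claude

*Autonomous unpublished manuscript*

## Abstract

In an encouragement design, the experimenter chooses an instrument, the subject chooses a treatment, and a latent confounder affects both the treatment and the outcome. The goal is to identify the best treatment with probability $1-\delta$. When the compliance matrix is unknown, the best existing guarantee multiplies the gap-dependent complexity $\rho$ by the dimension $d$, and no matching lower bound is known. We show that, up to logarithmic factors, the sample complexity is
$$\sigma^2\rho\log(1/\delta)+\frac{d+\log(1/\delta)}{\gamma},$$
where $\sigma^2$ is the structural noise level and $\gamma$ is the strength of the best mixture of instruments. The dimension therefore enters only through an additive term that does not depend on the gaps. Both terms containing $\log(1/\delta)$ are necessary on every Gaussian instance. The term $d/\gamma$ is necessary in the worst case, for all adaptive algorithms. With $p>d$ unrelated instruments, the same bounds hold with $p$ in place of $d$.

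## 1 Introduction

Pure exploration asks how many adaptive measurements are needed to find the best of several options. For linear models the answer is governed by an optimal design problem, whose value we denote by $\rho$. Up to logarithmic factors, $\rho\log(1/\delta)$ samples are necessary and sufficient [10, 22].

This theory assumes that the experimenter assigns the treatment. Often one can only encourage it: a doctor recommends a drug, or a service advertises a membership. The encouragement is then an *instrumental variable* (IV), and its effect on the treatment is described by a *compliance matrix* $\Gamma$. Zhao, Jun, Fiez and Jain [25] formulated this problem as the confounded pure exploration transductive linear bandit. For known $\Gamma$, they obtain nearly matching bounds. For unknown $\Gamma$, their upper bound contains the term
$$\big(d+\log(1/\delta)\big)\,\|\theta\|^2\rho,$$
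where $\theta$ is the vector of treatment effects. With $d$ instruments, uniform sampling already has design value at most $d\rho$. At moderate confidence, this guarantee therefore shows no gain from adaptivity. It leaves open whether the factor $d$ is necessary, and what unknown compliance really costs. We answer both questions up to logarithmic factors.

**Contributions.** First, we give an algorithm whose gap-dependent term has no factor $d$ (Theorem 4.1). It needs no prior bound on $\|\theta\|$, the gaps or the instrument strength. It also handles more instruments than treatment coordinates, a case outside the square model of [25]. Second, we prove matching lower bounds. One holds on every Gaussian instance and determines the coefficient of $\log(1/\delta)$ (Theorem 4.2). The other shows that the remaining additive term cannot be removed (Theorem 4.3).

For an example, take $d$ treatments and one encouragement for each. A subject complies with probability $1/2$ and otherwise picks a uniformly random treatment. Let $\theta=(1,1-\Delta,0,\dots,0)$ with $\Delta\le1/2$. Then $\rho\asymp\Delta^{-2}+d$ and $\gamma\asymp1/d$. At constant confidence, our bound is $\tilde O(\Delta^{-2}+d^2)$, while the earlier bound is at least of order $d\Delta^{-2}+d^2$.

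### 1.1 Related Works

*Instrumental Variables in Bandits.* The closest work is [25]. Kallus [13] introduced bandits whose arms are instruments and studied several notions of regret. Della Penna [6] distinguishes recommendation and treatment objectives, and abstains under weak identification. Adaptive instrument assignment for estimation is studied in [5, 20]. Abouei et al. [1] consider best-arm identification with an unknown post-action context distribution. Their target is the best arm itself, and the reward is independent of the arm given the context.

*Instrumental Variable Regression.* The saddle-point form of IV regression used below is due to Muandet et al. [19]. Gong and Zhang [11] refit such an estimator on new data in each epoch of a confounded contextual bandit, where nature draws the instrument. We also refit epoch by epoch. Sample splitting against IV bias goes back to Angrist and Krueger [4], and correcting an iterate with fresh samples resembles the golfing scheme [12]. The divergence in Theorem 4.2 is the population form of the Anderson–Rubin statistic [3]. That nearly unidentified models obstruct valid inference is classical [7].

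*Experimental Design.* Our outer loop is design-based elimination, as in [10]. We use the Kiefer–Wolfowitz theorem [15], the rounding method of [2], and greedy design in the style of Wynn [24]. One step reuses held-out data until it is selected, an idea related to holdout reuse [8].

*Lower Bounds.* Theorem 4.2 uses the standard change of measure [14]. Such arguments can miss costs that do not grow with $\log(1/\delta)$ [21]. Theorem 4.3 instead compares two mixtures and follows a posterior covariance in continuous time, as in stochastic localization [9].

**Overview.** Section 2 defines the problem. Section 3 presents the estimator and the algorithms. Section 4 states the upper and lower bounds, and Section 5 lists what remains open. All proofs are in the appendices.

**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|a\|_Q^2=a^\top Qa$, and $\preceq$ for the Loewner order. The smallest eigenvalue and singular value are $\lambda_{\min}$ and $s_{\min}$. A random vector $\xi$ is *sub-Gaussian* if $\mathbb E e^{c^\top\xi}\le e^{\|c\|^2/2}$ for every vector $c$. Constants in $O(\cdot)$ are absolute, and we do not optimize them.

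## 2 Problem Formulation

### 2.1 Pure Exploration With A Latent Confounder

The learner knows a finite set of instruments $\mathcal Z$ spanning $\mathbb R^p$ and a finite set of treatments $\mathcal W\subset\mathbb R^d$ with $|\mathcal W|\ge2$. In round $t$ it chooses $z_t\in\mathcal Z$. It then observes a new draw $(x_t,y_t)$ from a law that depends only on $z_t$, with
$$x_t=\Gamma^\top z_t+\eta_t,\qquad y_t=\theta^\top x_t+\varepsilon_t,\qquad \mathbb E[\eta_t\mid z_t]=0,\qquad \mathbb E[\varepsilon_t\mid z_t]=0.$$
Both $\Gamma\in\mathbb R^{p\times d}$ and $\theta\in\mathbb R^d$ are unknown. The noises $\eta_t$ and $\varepsilon_t$ may be dependent, so regressing $y$ on $x$ is inconsistent in general.

**Assumption 2.1 (Identification).** The matrix $\Gamma$ has rank $d$, and $w^\top\theta$ has a unique maximizer $w^*$ in $\mathcal W$.

**Assumption 2.2 (Noise).** Given $z_t$, the vector $\xi_t=(x_t,y_t)-\mathbb E[(x_t,y_t)\mid z_t]$ is sub-Gaussian.

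Assumption 2.2 holds if $x_t$ is the indicator vector of the chosen treatment and $y_t\in[0,1]$. Other known noise scales reduce to it by rescaling $x$ and $y$. An instance is *Gaussian* if $\xi_t\sim N(0,I_{d+1})$.

An algorithm stops at a time $\tau$ and returns $\hat w$. It is *$\delta$-correct* if $\mathbb P(\tau<\infty,\ \hat w\ne w^*)\le\delta$ on every instance satisfying both assumptions.

### 2.2 Instruments And Their Strength

We treat two cases.

- **(J)** The just-identified case: $p=d$ and $\mathcal Z$ is arbitrary. This is the model of [25].
- **(O)** The overidentified case: $p>d$ and $\mathcal Z$ is the standard basis of $\mathbb R^p$.

A *design* is a probability vector $\pi$ on $\mathcal Z$. Put $V(\pi)=\sum_z\pi_zzz^\top$ and $A(\pi)=\Gamma^\top V(\pi)\Gamma$. The gaps $\Delta_w=(w^*-w)^\top\theta$, for $w\ne w^*$, range from $\Delta_{\min}$ to $\Delta_{\max}$. Define
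$$\rho=\inf_\pi\max_{w\ne w^*}\frac{\|w^*-w\|^2_{A(\pi)^{-1}}}{\Delta_w^2},\qquad \gamma=\max_\pi\lambda_{\min}(A(\pi)),\qquad \sigma^2=1+\|\theta\|^2 .$$
Infima involving $A(\pi)^{-1}$ run over designs for which it exists. We call $\gamma$ the *strength* of the instruments. On a Gaussian instance, $\sigma^2$ is the variance of $\varepsilon_t$.

## 3 Methods

Unknown compliance creates two difficulties. The estimator must not lose a factor $\sqrt p$ in its confidence widths. The learner must also find a good design long before it knows $\Gamma$ accurately.

Throughout this section, $\mathcal D$ is a nonempty set of differences of distinct elements of $\mathcal W$. For a confidence parameter $\delta'\in(0,1)$, let
$$r=9\sqrt{p+\log(1/\delta')},\qquad \ell=\log(2|\mathcal W|^2/\delta'),\qquad R=\lceil\log_2p\rceil+1 .$$

### 3.1 Dual Formulation

A *plan* $P$ is a list of instruments. Put $V_P=\sum_{z\in P}zz^\top$ and $A_P=\Gamma^\top V_P\Gamma$, and suppose that $V_P$ is invertible. A *sweep* plays every entry of $P$ once and returns
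$$\hat M=V_P^{-1/2}\sum_tz_tx_t^\top=M+G,\qquad \hat b=V_P^{-1/2}\sum_tz_ty_t=M\theta+g .$$
Here $M=V_P^{1/2}\Gamma$, so $M^\top M=A_P$, and $G,g$ are centered.

The parameter $\theta$ minimizes
$$\vartheta\mapsto\tfrac12\|M(\theta-\vartheta)\|^2=\max_u\big\{u^\top M(\theta-\vartheta)-\tfrac12\|u\|^2\big\}.$$
The expression in braces is linear in $M$, so $u^\top(\hat b-\hat M\vartheta)-\frac12\|u\|^2$ estimates it without bias. The empirical saddle point is two-stage least squares. Its weights and residuals share the same noise, and bounding their product by Cauchy–Schwarz loses a factor $\sqrt p$. We therefore use it only as a starting point. Each later step computes the dual maximizer on a fresh sweep.

**Algorithm 1: Iterated dual IV regression.** Input: $P,\mathcal D,\delta'$.

1. Take a sweep $(\hat M_0,\hat b_0)$. If $s_{\min}(\hat M_0)<16r$, return "weak".
2. Set $K=(\hat M_0^\top\hat M_0)^{-1}\hat M_0^\top$ and $\theta_0=K\hat b_0$.
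3. For $j=1,\dots,R$, take a sweep $(\hat M_j,\hat b_j)$ and set $\theta_j=\theta_{j-1}+K(\hat b_j-\hat M_j\theta_{j-1})$.
4. Return $\hat\theta=\theta_R$ and $\omega=3\sqrt{(1+\|\theta_0\|^2)\ell}\,\max_{a\in\mathcal D}\|K^\top a\|$.

**Concentration Inequalities.** The dimension appears in the strength test, but not in the width.

**Theorem 3.1.** *With probability at least $1-2\delta'$, both statements below hold.*

1. *If $\lambda_{\min}(A_P)\ge(17r)^2$, Algorithm 1 does not return "weak".*
2. *If it does not return "weak", then*
$$\max_{a\in\mathcal D}|a^\top(\hat\theta-\theta)|\le\omega\le4\sigma\sqrt\ell\,\max_{a\in\mathcal D}\|a\|_{A_P^{-1}}.$$

### 3.2 The Design of Sampling Plans

We use two known facts.

- There is a design $\pi_G$, depending only on $\mathcal Z$, with $zz^\top\preceq pV(\pi_G)$ for all $z\in\mathcal Z$ [15].
- For every design $\pi$ and every $T\ge p$, one can efficiently compute a plan $\mathrm{Round}(\pi,T)$ with $O(T)$ entries and $V_P\succeq TV(\pi)$ [2].

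In case (J), we start from $\pi_G$, which is within a factor $d$ of every design, and improve the plan geometrically. For the current plan $P$, write $\tilde V(\pi)=TV_P^{-1/2}V(\pi)V_P^{-1/2}$.

**Algorithm 2: Planning in case (J).** Input: $\mathcal D,T,\delta'$.

1. Set $P=\mathrm{Round}(\pi_G,T)$.
2. Repeat $R$ times: sweep $P$ and set $S=\hat M\hat M^\top+r^2I$. Choose $\pi$ to maximize $\lambda_{\min}(S^{1/2}\tilde V(\pi)S^{1/2})$, and append $\mathrm{Round}(\pi,T)$ to $P$.
3. Repeat $R$ times: sweep $P$. If $\hat M$ is invertible, choose $\pi$ to minimize $\max_{a\in\mathcal D}\|\hat M^{-\top}a\|_{(I+\tilde V(\pi))^{-1}}$, and append $\mathrm{Round}(\pi,T)$ to $P$.
4. Return $P$.

Both optimization problems are semidefinite programs.

In case (O), the learner must also search for useful instruments. It keeps one unused block of data for each instrument and commits blocks greedily. Only a committed block is replaced, so each greedy step costs one block instead of $p$.

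For a failure probability $\alpha$, set $q=\lceil C_1\log(p|\mathcal W|/\alpha)\rceil$, where $C_1$ is a sufficiently large absolute constant. Set $n=q\lceil T/p\rceil$ and $\beta=4\cdot10^4pq$. A *block* of instrument $k$ is $n^{-1/2}\sum x_t$, summed over $n$ new plays of $k$.

**Algorithm 3: Planning in case (O).** Input: $\mathcal D,T,\alpha$.

1. Draw and commit a block $X_k^0$ for each $k$. Set $B=\beta I+\sum_kX_k^0X_k^{0\top}$. Draw a second block $X_k$ for each $k$, called its *reserve*.
2. First with $\mathcal F=\{I_d\}$, and then with $\mathcal F=\mathcal D$, repeat the following $240pq$ times.
   - Set $Q=\sum_{F\in\mathcal F}B^{-1}F(F^\top B^{-1}F)^{q-1}F^\top B^{-1}$.
   - Choose the smallest $k$ that maximizes $\|X_k\|_Q$.
   - Commit $X_k$, add $X_kX_k^\top$ to $B$, and draw a new reserve for $k$.
3. Return the plan with $n$ copies of $k$ for each committed block of $k$.

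For every $T\ge p$, both algorithms return a plan with $V_P$ invertible. Algorithm 2 uses $O(R^2T)$ samples and returns $O(RT)$ entries. For Algorithm 3, both numbers are $O(q^2T)$.

**Theorem 3.2.** *Let $\phi=\inf_\pi\max_{a\in\mathcal D}\|a\|_{A(\pi)^{-1}}$. Suppose $T\ge p$ and $T\gamma\ge10^4r^2$. With probability at least $1-\delta'$ in case (J), and at least $1-\alpha$ in case (O), the returned plan satisfies*
$$\lambda_{\min}(A_P)\ge(17r)^2,\qquad \max_{a\in\mathcal D}\|a\|_{A_P^{-1}}\le2\phi/\sqrt T .$$

### 3.3 The Design of the Bandit Algorithm

The outer loop doubles its budget only when it cannot certify progress.

**Algorithm 4: Elimination with unknown compliance.** Input: $\delta$. Start with all treatments active and $T=p$. In epoch $i=1,2,\dots$:

1. If only one treatment is active, return it.
2. Set $\delta'=\delta/(6i^2)$ and $\alpha=1/(20i^2)$. Let $\mathcal D$ be the set of differences of distinct active treatments.
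3. Compute a plan by Algorithm 2 or 3, and run Algorithm 1 on it.
4. Call the epoch *successful* if the result is not "weak" and $\max_{a\in\mathcal D}a^\top\hat\theta\ge5\omega$.
5. If it is successful, remove every $w$ for which some active $w'$ has $(w'-w)^\top\hat\theta>\omega$. Otherwise double $T$.

## 4 Sample Complexity Analysis

**Upper Bound.** Define
$$H=\sigma^2\rho\log\frac{|\mathcal W|}{\delta}+\frac{p+\log(1/\delta)}{\gamma}+p,$$
together with the logarithmic quantities $L=1+\log_2(\Delta_{\max}/\Delta_{\min})$ and $\Lambda=\log(2L+\log H)$.

**Theorem 4.1.** *Algorithm 4 is $\delta$-correct. In case (J), with probability at least $1-\delta$, it returns $w^*$ after*
$$O\big(H\cdot L\Lambda\log^2(2d)\big)$$
*rounds. In case (O), with probability at least $0.9-\delta$, it returns $w^*$ after*
$$O\big(H\cdot L\Lambda\log(2p)\,(\Lambda+\log(p|\mathcal W|))^2\big)$$
*rounds.*

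The last term of $H$ can be dropped when $\gamma\le1$, which always holds if $x_t$ is an indicator vector.

**Lower Bound.** We bound the median stopping time, which also bounds the expectation up to a factor of two. The first result holds instance by instance.

**Theorem 4.2.** *Let $\delta\le1/20$. If a $\delta$-correct algorithm has $\mathbb P(\tau\le T)\ge1/2$ on a Gaussian instance, then*
$$T\ge\frac1{13}\Big(\sigma^2\rho+\frac1\gamma\Big)\log\frac1\delta .$$

The second result accounts for the term $p/\gamma$, even at constant confidence.

**Theorem 4.3.** *There is an absolute constant $c>0$ with the following property. Let $p\ge d$, let $\mathcal Z$ be the standard basis of $\mathbb R^p$, and let $\delta\le1/20$. Fix any $\mathcal W$, any $\theta$ with $\|\theta\|\le1$ and a unique best treatment, and any $b>0$. For every $\delta$-correct algorithm, there is a Gaussian instance $(\Gamma,\theta)$ with $b^2/2\le\gamma\le49b^2$ and*
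$$\mathbb P(\tau\le cp/\gamma)<1/2 .$$

Before it can stop, a correct algorithm must rule out rank-deficient compliance matrices. When $p\ge2d$, we hide the one instrument that restores full rank. This construction fails when $p=d$, because then every instrument is needed. For that case we show that a well-conditioned random matrix is hard to distinguish from a singular one, even when its rows are sampled adaptively.

**Remark 4.1.** If $\Gamma$ were known, a Gaussian instance would be an ordinary transductive linear bandit, with complexity $\rho\log(1/\delta)$ up to logarithmic factors [10]. The price of unknown compliance is thus the factor $\sigma^2$ and the additive term $(p+\log(1/\delta))/\gamma$.

## 5 Future Directions

First, our bounds match only up to logarithmic factors, including $\log|\mathcal W|$. Second, the term $p/\gamma$ is optimal in the worst case over matrices of a given strength, and particular matrices may be easier. Third, the lower bounds use Gaussian noise, so variance-sensitive methods may do better for discrete treatments. Finally, an overidentified model with linearly related instruments can be treated as case (O) with $p=|\mathcal Z|$, but this ignores the linear relations.

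## References

[1] A. M. Abouei, M. Shahverdikondori, E. Emamjomeh, N. Kiyavash. Best arm identification with unknown post-action context distribution. arXiv:2611.33024, 2026.

[2] Z. Allen-Zhu, Y. Li, A. Singh, Y. Wang. Near-optimal discrete optimization for experimental design: a regret minimization approach. *Mathematical Programming*, 2021.

[3] T. W. Anderson, H. Rubin. Estimation of the parameters of a single equation in a complete system of stochastic equations. *Annals of Mathematical Statistics*, 1949.

[4] J. Angrist, A. Krueger. Split-sample instrumental variables estimates of the return to schooling. *Journal of Business & Economic Statistics*, 1995.

[5] Y. Chandak, S. Shankar, V. Syrgkanis, E. Brunskill. Adaptive instrument design for indirect experiments. *ICLR*, 2024.

[6] N. Della Penna. What do we care about in bandits with noncompliance? BRACE: bandits with recommendations, abstention, and certified effects. arXiv:2603.09532, 2026.

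[7] J.-M. Dufour. Some impossibility theorems in econometrics with applications to structural and dynamic models. *Econometrica*, 1997.

[8] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Generalization in adaptive data analysis and holdout reuse. *NeurIPS*, 2015.

[9] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geometric and Functional Analysis*, 2013.

[10] T. Fiez, L. Jain, K. Jamieson, L. Ratliff. Sequential experimental design for transductive linear bandits. *NeurIPS*, 2019.

[11] X. Gong, J. Zhang. Dual instrumental method for confounded kernelized bandits. arXiv preprint, 2022.

[12] D. Gross. Recovering low-rank matrices from few coefficients in any basis. *IEEE Transactions on Information Theory*, 2011.

[13] N. Kallus. Instrument-armed bandits. *ALT*, 2018.

[14] E. Kaufmann, O. Cappé, A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 2016.

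[15] J. Kiefer, J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 1960.

[16] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[17] E. Lieb, W. Thirring. Inequalities for the moments of the eigenvalues of the Schrödinger Hamiltonian and their relation to Sobolev inequalities. In *Studies in Mathematical Physics*, 1976.

[18] R. Liptser, A. Shiryaev. *Statistics of Random Processes I*. Springer, 2001.

[19] K. Muandet, A. Mehrjou, S. K. Lee, A. Raj. Dual instrumental variable regression. *NeurIPS*, 2020.

[20] M. Oprescu, B. Cho, N. Kallus. Efficient adaptive experimentation with noncompliance. arXiv:2505.17468, 2025.

[21] M. Simchowitz, K. Jamieson, B. Recht. The simulator: understanding adaptive sampling in the moderate-confidence regime. *COLT*, 2017.

[22] M. Soare, A. Lazaric, R. Munos. Best-arm identification in linear bandits. *NeurIPS*, 2014.

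[23] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[24] H. Wynn. The sequential generation of D-optimum experimental designs. *Annals of Mathematical Statistics*, 1970.

[25] Y. Zhao, K.-S. Jun, T. Fiez, L. Jain. Adaptive experimentation when you can't experiment. *NeurIPS*, 2024.

## Appendix A. Concentration Inequalities

**Lemma A.1.** *Let $N$ be a random $m\times k$ matrix with $k\le2m$. Suppose that $u^\top Nv$ is sub-Gaussian for all unit vectors $u,v$. Then $\mathbb P(\|N\|>9\sqrt{m+t})\le e^{-t-3m}$ for $t\ge0$.*

*Proof.* The norm is at most twice the maximum of $u^\top Nv$ over $1/4$-nets of sizes $9^m$ and $9^k$ [23]. The probability is therefore at most $9^{3m}e^{-81(m+t)/8}\le e^{-t-3m}$. ∎

For a sweep, let $N=[G,\ g]$. Then $u^\top Nv=\sum_t(u^\top V_P^{-1/2}z_t)(v^\top\xi_t)$ has sub-Gaussian variance proxy $\|u\|^2\|v\|^2$. Call the sweep *good* if $\|N\|\le r$. By Lemma A.1, given the past, it fails to be good with probability at most $\delta'e^{-3p}$. Since $R\le p$, Algorithms 1 and 2 each take at most $2p$ sweeps. In either algorithm, all sweeps are good with probability at least $1-\delta'$.

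**Proof of Theorem 3.1.** Suppose that all sweeps are good. The first statement follows from $s_{\min}(\hat M_0)\ge s_{\min}(M)-r$.

If the test is passed, then $\|K\|\le1/(16r)$ and $I-KM=KG_0$. Put $e_j=\theta_j-\theta$, $\zeta_0=g_0-G_0\theta$, and $\zeta_j=g_j-G_j\theta_{j-1}$ for $j\ge1$. The updates become
$$e_0=K\zeta_0,\qquad e_j=K(G_0e_{j-1}+\zeta_j).$$
We have $\|\zeta_0\|\le r\sigma$ and $\|\zeta_j\|\le r(\sigma+\|e_{j-1}\|)$. Hence $\|e_0\|\le\sigma/16$ and $\|e_j\|\le(\sigma+2\|e_{j-1}\|)/16$. By induction, $\|e_j\|\le\sigma/14$ for all $j$.

Unrolling the recursion gives
$$a^\top e_R=a^\top K(G_0K)^R\zeta_0+\sum_{j=1}^Ra^\top K(G_0K)^{R-j}\zeta_j,\qquad \|G_0K\|\le\tfrac1{16}.$$
Since $r\le9\sqrt{2p\ell}$ and $16^R\ge16p^4$, the first term has absolute value at most $0.8\,\sigma\sqrt\ell\,\|K^\top a\|$.

To bound the sum, condition only on sweep $0$, assumed to be good and to pass the test. Multiply $\zeta_j$ by the predictable indicator of $\{\|e_{j-1}\|\le\sigma/14\}$. This changes nothing when all sweeps are good. The resulting summands are conditionally sub-Gaussian martingale differences, with total variance proxy at most
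$$\Big(\frac{15\sigma}{14}\Big)^2\|K^\top a\|^2\sum_{j\ge0}16^{-2j}\le1.16\,\sigma^2\|K^\top a\|^2 .$$
Their sum exceeds $1.6\,\sigma\sqrt\ell\,\|K^\top a\|$ in absolute value with probability at most $2e^{-\ell}$. A union bound over $\mathcal D$ costs at most $\delta'$.

Thus $|a^\top e_R|\le2.4\,\sigma\sqrt\ell\,\|K^\top a\|$ for all $a\in\mathcal D$. This is at most $\omega$, because $\sqrt{1+\|\theta_0\|^2}$ lies in $[15\sigma/16,17\sigma/16]$.

Finally, $\|Mv\|\le\|\hat M_0v\|+r\|v\|\le\frac{17}{16}\|\hat M_0v\|$ for all $v$. Therefore
$$\|K^\top a\|=\|a\|_{(\hat M_0^\top\hat M_0)^{-1}}\le\tfrac{17}{16}\|a\|_{A_P^{-1}}.$$
The upper bound on $\omega$ follows from $3(17/16)^2<4$. ∎

## Appendix B. Sampling Plans

This appendix proves Theorem 3.2. Let $\pi_1$ be a design attaining $\gamma$.

### B.1 The just-identified case

Suppose that all sweeps are good. The matrix $M$ is square and invertible, and $M^\top\tilde V(\pi)M=TA(\pi)$. From step 1 onward,
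$$A_P\succeq(T/d)A(\pi)\quad\text{for every design }\pi.\tag{1}$$

*Step 2 makes the plan strong.* Consider one repetition. Let $s=\lambda_{\min}(A_P)$ and $S_0=MM^\top+r^2I$. The bound $\|\hat M-M\|\le r$ gives $S\preceq3S_0$ and $S_0\preceq3S$. From $M^\top\tilde V(\pi_1)M\succeq T\gamma I$ we get
$$\tilde V(\pi_1)\succeq T\gamma(MM^\top)^{-1}\succeq\frac{T\gamma}3S^{-1}.$$
By optimality, the chosen design also satisfies $\tilde V(\pi)\succeq\frac{T\gamma}3S^{-1}\succeq\frac{T\gamma}9S_0^{-1}$. The new value of $s$ is therefore at least
$$\frac{T\gamma}9\lambda_{\min}(M^\top S_0^{-1}M)=\frac{T\gamma}9\cdot\frac s{s+r^2}\ge\frac{T\gamma}{18}\min\{1,s/r^2\}.$$
By (1), the quantity $\min\{1,s/r^2\}$ starts at $1/d$ or more. It at least doubles until it equals $1$, which takes at most $R-1$ repetitions. After the last repetition, $s\ge T\gamma/18\ge(17r)^2$.

*Step 3 makes the plan efficient.* Now $s_{\min}(\hat M)\ge16r$ in every repetition. Let
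$$f=\max_{a\in\mathcal D}\|a\|_{A_P^{-1}}=\max_{a\in\mathcal D}\|M^{-\top}a\|$$
be the current value. For each $a\in\mathcal D$,
$$\|\hat M^{-\top}a-M^{-\top}a\|=\|\hat M^{-\top}G^\top M^{-\top}a\|\le f/16 .$$
Since $(I+\tilde V(\pi))^{-1}\preceq I$, the objective in step 3 is within $f/16$, uniformly in $\pi$, of
$$\max_a\|M^{-\top}a\|_{(I+\tilde V(\pi))^{-1}}=\max_a\|a\|_{(A_P+TA(\pi))^{-1}}.$$
The minimum of the last expression is at most $\phi/\sqrt T$. Hence the new value is at most $\phi/\sqrt T+f/8$. By (1), initially $f\le\sqrt d\,\phi/\sqrt T$. After $R$ repetitions,
$$f\le\big(8/7+8^{-R}\sqrt d\big)\phi/\sqrt T\le2\phi/\sqrt T.\qquad∎$$

### B.2 The overidentified case

A block of instrument $k$ has the form $h_k+g$, where $h_k$ is $\sqrt n$ times the $k$-th row of $\Gamma$ and $g$ is sub-Gaussian given the past.

**Lemma B.1.** *With probability at least $1-\alpha$, both statements below hold.*

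1. *The sum of $gg^\top$ over all drawn blocks is at most $\beta I$.*
2. *At every greedy step, the noise of every reserve satisfies $\|g\|_Q^2\le4q\operatorname{tr}Q$.*

*Proof.* The algorithm draws $2p+480pq\le482pq$ blocks. Stack their noises in the order drawn. This matrix satisfies the hypothesis of Lemma A.1, by successive conditioning. Taking $t=q$ shows that the first statement fails with probability at most $e^{-q}$.

A scalar sub-Gaussian variable $Z$ satisfies $\mathbb Ee^{Z^2/4}\le\sqrt2$. For a fixed nonzero $Q\succeq0$, Jensen's inequality in an eigenbasis of $Q$ then gives $\mathbb E\exp(\|g\|_Q^2/(4\operatorname{tr}Q))\le\sqrt2$. Thus
$$\mathbb P(\|g\|_Q^2>4q\operatorname{tr}Q)\le\sqrt2e^{-q}.$$

The actual matrices $Q$ are adaptive. Fix the moment at which a reserve of $k$ is drawn. From this moment, run a copy of the algorithm that never selects $k$ and receives the same blocks of all other instruments. Given the past, the matrices $Q$ of the copy are independent of this reserve. The two runs make the same choices until the real run selects $k$. They therefore have the same $Q$ up to and including that step.

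So the fixed-$Q$ bound applies throughout the life of the reserve. A union bound over blocks and steps gives total failure probability at most $(1+\sqrt2(482pq)^2)e^{-q}$. This is at most $\alpha$ when $C_1$ is large enough. ∎

Work on this event. Choose $\pi_2$ with $\max_{a\in\mathcal D}\|a\|^2_{A(\pi_2)^{-1}}\le2\phi^2$, and set $A^\circ=\frac n2(A(\pi_1)+A(\pi_2))$. This matrix is a convex combination of the matrices $h_kh_k^\top$. For all $F\in\mathcal F$,
$$FF^\top\preceq\kappa A^\circ,\qquad\text{where }\kappa=\begin{cases}2/(n\gamma)&\text{in the first pass,}\\ 4\phi^2/n&\text{in the second pass.}\end{cases}\tag{2}$$
The assumption $T\gamma\ge10^4r^2$ gives $n\gamma\ge8\cdot10^5q$.

*The selected block is useful.* We have
$$\max_k\|h_k\|_Q^2\ge\operatorname{tr}(QA^\circ)\ge\tfrac12n\gamma\operatorname{tr}Q\ge64q\operatorname{tr}Q.$$
By Lemma B.1(2), the selected block $X$ satisfies $\|X\|_Q\ge\frac34\max_k\|h_k\|_Q$. Hence $\|X\|_Q^2\ge\frac12\operatorname{tr}(QA^\circ)$. If $X$ belongs to instrument $k$, Lemma B.1(1) also gives
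$$\|X\|_{B^{-1}}\le\|X_k^0\|_{B^{-1}}+\|X-X_k^0\|/\sqrt\beta\le3 .$$

*The potential decreases.* Let $Y_F=F^\top B^{-1}F$ and $\Phi=\sum_{F\in\mathcal F}\operatorname{tr}Y_F^q$. If $0\preceq Y'\preceq Y$, write $Y'=Y^{1/2}CY^{1/2}$ with $0\preceq C\preceq I$. The Lieb–Thirring inequality [17] states that $\operatorname{tr}(Y^{1/2}CY^{1/2})^q\le\operatorname{tr}(Y^qC^q)$. Since $C^q\preceq C$, it follows that $\operatorname{tr}(Y')^q\le\operatorname{tr}(Y^{q-1}Y')$.

Apply this to the Sherman–Morrison update of each $Y_F$. The new potential $\Phi'$ satisfies
$$\Phi-\Phi'\ge\frac{\|X\|_Q^2}{1+\|X\|^2_{B^{-1}}}\ge\frac{\operatorname{tr}(QA^\circ)}{20}\ge\frac1{20\kappa}\sum_F\operatorname{tr}Y_F^{q+1}\ge\frac{\Phi^{1+1/q}}{60\kappa}.$$
The third inequality uses (2). The fourth is the power mean inequality, since the matrices $Y_F$ have at most $\max\{d,|\mathcal W|^2\}\le e^q$ eigenvalues in total.

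By convexity of $x\mapsto x^{-1/q}$, each step increases $\Phi^{-1/q}$ by at least $1/(60q\kappa)$. At the end of a pass, therefore, $\max_F\|Y_F\|\le\Phi^{1/q}\le\kappa/(4p)$. As $B$ only increases, its final value satisfies
$$\lambda_{\min}(B)\ge2pn\gamma,\qquad \max_{a\in\mathcal D}\|a\|^2_{B^{-1}}\le\phi^2/(pn)\le\phi^2/T .$$

*From $B$ to $A_P$.* The matrix $A_P$ is the sum of $h_kh_k^\top$ over committed blocks. Lemma B.1(1) gives $B\preceq2A_P+3\beta I$. Moreover $3\beta\le pn\gamma\le\lambda_{\min}(B)/2$, so $B\preceq4A_P$. Both conclusions of Theorem 3.2 follow, since $pn\gamma/2\ge T\gamma/2\ge(17r)^2$. ∎

## Appendix C. Sample Complexity Analysis

### C.1 Upper bound

**Proof of Theorem 4.1.** Apply Theorems 3.1 and 3.2 conditionally on the past in each epoch. The failure probabilities sum to at most $\delta$ in case (J), and to at most $\delta+0.1$ in case (O). Those of Theorem 3.1 alone sum to at most $\delta$ in both cases.

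*Correctness.* On the events of Theorem 3.1, $(w'-w^*)^\top\hat\theta\le\omega$ for every active $w'$. Hence $w^*$ is never removed.

*Successful epochs.* Let $D$ be the largest gap among active treatments, so that $D=\max_{a\in\mathcal D}a^\top\theta$. In a successful epoch, $D\ge4\omega$. Every surviving $w$ has $\Delta_w\le(w^*-w)^\top\hat\theta+\omega\le2\omega$. Thus $D$ at least halves, and there are at most $L$ successful epochs.

*Unsuccessful epochs.* The triangle inequality through $w^*$ gives $\phi\le2D\sqrt\rho$. Suppose that
$$T\ge10^4\big(\sigma^2\rho\,\ell+r^2/\gamma\big).\tag{3}$$
Theorems 3.1 and 3.2 show that the result is not "weak" and that $\omega\le16\sigma D\sqrt{\rho\ell/T}\le D/6$. Then $\max_aa^\top\hat\theta\ge D-\omega\ge5\omega$, so the epoch is successful.

In epoch $i$, the right side of (3) is $O(H\log(2i))$, and $i\le L+\log_2T$. The budget is therefore doubled only while $T=O(H\log(2L+2\log_2T))$. It never exceeds $O(H\Lambda)$.

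The budgets of unsuccessful epochs form a geometric sequence, so all budgets sum to $O(LH\Lambda)$. An epoch uses $O(R^2T)$ samples in case (J). In case (O) it uses $O(Rq^2T)$ samples, with $q=O(\Lambda+\log(p|\mathcal W|))$. ∎

### C.2 Lower bound on every instance

For any pair $(\Gamma',\theta')$, whatever the rank of $\Gamma'$, let $\mathbb P_{\Gamma',\theta'}$ be the law under which instrument $z$ yields a draw from $N((\Gamma'^\top z,\ z^\top\Gamma'\theta'),I_{d+1})$. Fix a $\delta$-correct algorithm and an integer $T$. Let $\mathcal E=\{\tau\le T,\ \hat w=w^*\}$, where $w^*$ is the best treatment for $\theta$.

**Lemma C.1.** *If $(w^*-w)^\top\theta'\le0$ for some $w\ne w^*$, then $\mathbb P_{\Gamma',\theta'}(\mathcal E)\le\delta$. In particular, $\mathbb P_{\Gamma',\theta}(\mathcal E)\le\delta$ whenever $\Gamma'u=0$ for a vector $u$ that is not orthogonal to every $w^*-w$.*

*Proof.* The pair $(\Gamma',\theta')$ is a limit of pairs that satisfy Assumption 2.1 and for which $w^*$ is wrong. The law of the first $T$ rounds is continuous in total variation, which proves the first claim. For the second, note that $\mathbb P_{\Gamma',\theta}=\mathbb P_{\Gamma',\theta+su}$ for all real $s$. ∎

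**Proof of Theorem 4.2.** If the algorithm stops early, let it continue to play arbitrarily. Let $T\pi_z$ be the expected number of plays of $z$ in the first $T$ rounds, and write $A=A(\pi)$.

Take any $\theta'=\theta+v$ as in Lemma C.1. Project each mean vector $(\Gamma^\top z,z^\top\Gamma\theta)$ onto the hyperplane orthogonal to $(\theta',-1)$. The result is linear in $z$, so it defines a law $\mathbb P_{\Gamma',\theta'}$. The squared displacement is $(z^\top\Gamma v)^2/(1+\|\theta'\|^2)$.

We have $\mathbb P_{\Gamma,\theta}(\mathcal E)\ge0.45$ and $\mathbb P_{\Gamma',\theta'}(\mathcal E)\le\delta$. The chain rule and data processing for relative entropy give
$$\frac{T\|v\|_A^2}{2(1+\|\theta+v\|^2)}\ge0.45\log\frac1\delta-\log2\ge\frac15\log\frac1\delta.\tag{4}$$

Let $u$ be a unit vector that is not orthogonal to every $w^*-w$. Put $v=su$ and let $|s|\to\infty$ with the appropriate sign. Such vectors $u$ are dense in the sphere, so
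$$T\lambda_{\min}(A)\ge\tfrac25\log(1/\delta).\tag{5}$$
In particular, $A$ is invertible and $\gamma^{-1}\log(1/\delta)\le2.5\,T$.

Next, $\sigma^2\le2(1+\|\theta+v\|^2)+2\|v\|^2$. Combining (4) and (5) gives $\sigma^2\log(1/\delta)\le10T\|v\|_A^2$. For $w\ne w^*$, choose
$$v=-\Delta_w\,\frac{A^{-1}(w^*-w)}{\|w^*-w\|^2_{A^{-1}}}.$$
Then $(w^*-w)^\top(\theta+v)=0$ and $\|v\|_A^2=\Delta_w^2/\|w^*-w\|^2_{A^{-1}}$. Minimizing over $w$ gives $\sigma^2\rho\log(1/\delta)\le10T$. Adding the two bounds proves the theorem. ∎

### C.3 The cost of certifying full rank

We first prove two lemmas, and then a lower bound for testing singularity from noisy rows.

**Lemma C.2.** *Let $v$ have density proportional to $e^{-v^\top Qv/2}$ on the unit sphere of $\mathbb R^d$, where $Q$ is symmetric and $d\ge3$. If $h=\operatorname{tr}(Q)/d-\lambda_{\min}(Q)<d-1$, then*
$$\|\mathbb E\,vv^\top\|\le\frac1{d-1-h}.$$

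*Proof.* Work in an eigenbasis of $Q$, with eigenvalues $\lambda_i$. By sign symmetry, $\mathbb E\,vv^\top$ is diagonal. The tangent field $v_i(e_i-v_iv)$ has spherical divergence $1-dv_i^2$. Integration by parts gives
$$d\,\mathbb Ev_i^2-1=\mathbb E\big[v_i^2(v^\top Qv-\lambda_i)\big].$$
Given $v_i$, the other coordinates follow the uniform law on a sphere, tilted by a decreasing function of $v^\top Qv$. This tilt can only lower the mean of $v^\top Qv$. Hence
$$\mathbb E[v^\top Qv-\lambda_i\mid v_i]\le\frac{1-v_i^2}{d-1}\sum_j(\lambda_j-\lambda_i)\le\frac{dh}{d-1}.$$
Substitution gives $\frac d{d-1}(d-1-h)\,\mathbb Ev_i^2\le1$. ∎

Fix $\epsilon=10^{-4}$ and $m=\epsilon^8d$.

**Lemma C.3.** *Let $B_1,\dots,B_d$ be independent standard Brownian motions in $\mathbb R^d$. With probability at least $1-3e^{-\epsilon^2d/2}$, both statements below hold.*

1. *For all $s_1,\dots,s_d\in[0,\epsilon^2]$, the matrix with rows $B_k(s_k)$ has norm at most $5\epsilon\sqrt d$.*
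2. *For every set $J$ of at most $m$ indices and all $s_k\in[\epsilon^2,1]$, the matrix $E$ with rows $B_k(s_k)/\sqrt{s_k}$, $k\in J$, satisfies $\|E\|\le(1+5\epsilon)\sqrt d$. Moreover, $\|Ev\|\le5\epsilon\sqrt d\,\|v\|$ whenever $v$ has at most $m$ nonzero entries.*

*Proof.* Each of the three quantities is a supremum of the Gaussian process
$$X_{f,v}=\sum_k\int_0^1f_k(s)\,v^\top dB_k(s)$$
over a set $\mathcal H\subset L^2([0,1];\mathbb R^d)$ and a set $\mathcal U$ of unit vectors. Its squared increments equal $\|f-f'\|^2+\langle f,f'\rangle\|v-v'\|^2$. The Sudakov–Fernique comparison therefore gives Chevet's bound [16, 23]:
$$\mathbb E\sup X_{f,v}\le\mathrm w(\mathcal H)+\sup_{f\in\mathcal H}\|f\|\cdot\mathrm w(\mathcal U),$$
where $\mathrm w$ denotes Gaussian width.

Let $\chi_1,\dots,\chi_d$ be the maxima of the absolute values of independent scalar Brownian motions on $[0,1]$. Doob's inequality gives $\mathbb E\chi_k^2\le4$ and $\mathbb E\chi_k^4\le10$.

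In part 1, $f_k=a_k\mathbf 1_{[0,s_k]}$ with $\|a\|=1$. Thus $\|f\|\le\epsilon$, and Brownian scaling gives $\mathrm w(\mathcal H)\le2\epsilon\sqrt d$.

In part 2, $f_k=a_ks_k^{-1/2}\mathbf 1_{[0,s_k]}$, where the unit vector $a$ has at most $m$ nonzero entries. Thus $\|f\|=1$. Two applications of Cauchy–Schwarz give
$$\mathrm w(\mathcal H)\le\epsilon^{-1}\,\mathbb E\Big(m\sum_k\chi_k^4\Big)^{1/4}\le\epsilon^{-1}(10md)^{1/4}\le2\epsilon\sqrt d .$$

The sphere has width at most $\sqrt d$. Its $m$-sparse part has width at most $(3md)^{1/4}\le\epsilon\sqrt d$. The three expectations are therefore at most $3\epsilon\sqrt d$, $(1+2\epsilon)\sqrt d$ and $3\epsilon\sqrt d$. All variances are at most one. By Gaussian concentration, each supremum exceeds its mean by $\epsilon\sqrt d$ with probability at most $e^{-\epsilon^2d/2}$. ∎

**Proposition C.4.** *Let $d\ge d_0$, a sufficiently large absolute constant. Let $\Xi$ be a $d\times d$ standard Gaussian matrix, and let $v$ be an independent uniform unit vector. Consider the two priors*
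$$\mathbb P_0:\ U=4\sqrt d\,I+\Xi,\qquad\qquad \mathbb P_1:\ U=(4\sqrt d\,I+\Xi)(I-vv^\top).$$
*A query $k$ returns a draw from $N(bU_k,I_d)$, where $U_k$ is row $k$ of $U$. Then every event $\mathcal E$ determined by $T\le\epsilon^{10}d/b^2$ adaptive queries satisfies $\mathbb P_0(\mathcal E)\le\mathbb P_1(\mathcal E)+0.1$.*

*Proof.* Let each query last one unit of time and reveal the whole path of $dY=bU_k\,dt+dW$, where $W$ is a standard Brownian motion. This only gives the learner more information.

*Step 1: the two posteriors.* Let $n_k$ be $b^2$ times the time spent on row $k$ so far. Thus $\sum_kn_k\le\epsilon^{10}d$. Under $\mathbb P_0$, the rows have independent posteriors $N(\mu_k,I/(1+n_k))$.

Generate a separate observation path for each row in advance. As a function of $n_k$, the posterior mean is a continuous Gaussian martingale. Hence
$$\mu_k=4\sqrt d\,e_k+B_k(s_k),\qquad s_k=\frac{n_k}{1+n_k},$$
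for independent standard Brownian motions $B_k$.

Given $v$, the second prior is the first prior conditioned on $Uv=0$. By Bayes' rule, its likelihood ratio $\mathcal L_v$ against $\mathbb P_0$ is the posterior density of $Uv$ at zero divided by the prior density of $Uv$ at zero. The latter equals $(2\pi)^{-d/2}e^{-8d}$ for every $v$. Under $\mathbb P_1$, the posterior density of $v$ is thus proportional to
$$e^{-v^\top Qv/2},\qquad Q=\sum_k(1+n_k)\mu_k\mu_k^\top .$$
Let $C$ be the second moment matrix of this density.

Given the past, the drift of $Y$ is $b\mu_k$ under $\mathbb P_0$. Under $\mathbb P_1$ and given $v$, it is $b(I-vv^\top)\mu_k$. By the innovation theorem and Girsanov's formula [18],
$$d\mathcal L_v=-\mathcal L_v\,b\,(vv^\top\mu_k)^\top d\tilde W,$$
where $d\tilde W=dY-b\mu_k\,dt$ defines a $\mathbb P_0$-Brownian motion. Averaging over $v$, the likelihood ratio $\mathcal L$ of $\mathbb P_1$ against $\mathbb P_0$ satisfies
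$$d\mathcal L=-\mathcal L\,b\,(C\mu_k)^\top d\tilde W.\tag{6}$$

*Step 2: the posterior of $v$ stays spread out.* Work on the event of Lemma C.3, at any time up to $T$. Let $J=\{k:s_k>\epsilon^2\}$. Since $n_k\ge s_k$, we have $|J|\le m$. Let $E$ be the corresponding matrix in Lemma C.3(2). Split an arbitrary unit vector as $v=v_J+v_{J^c}$.

By Lemma C.3(1), the rows outside $J$ contribute at least $16d\|v_{J^c}\|^2-40\epsilon d$ to $v^\top Qv$.

For real $x,y$ and $s\in(0,1)$, Cauchy–Schwarz gives $x^2\le(x+\sqrt s\,y)^2/(1-s)+y^2$. Therefore
$$\frac{(x+\sqrt s\,y)^2}{1-s}\ge\max\{0,x^2-y^2\}\ge\frac{16}{17}(x^2-y^2).$$
Apply this with $x=4\sqrt d\,v_k$, $y=(Ev)_k$ and $s=s_k$, noting that $1+n_k=1/(1-s_k)$. The rows in $J$ contribute at least $\frac{16}{17}(16d\|v_J\|^2-\|Ev\|^2)$.

Lemma C.3(2) gives $\|Ev\|\le\sqrt d\,(\|v_{J^c}\|+10\epsilon)$, so $\|Ev\|^2\le d\|v_{J^c}\|^2+21\epsilon d$. Adding the two contributions,
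$$\lambda_{\min}(Q)\ge\Big(\frac{256}{17}-61\epsilon\Big)d .$$

Lemma C.3 also gives $\|\mu_k\|\le(4+5\epsilon)\sqrt d$ for $k\notin J$, and $\|\mu_k\|\le6\sqrt d$ for all $k$. Hence
$$\operatorname{tr}(Q)/d\le(4+5\epsilon)^2d+36\Big(m+\sum_kn_k\Big)\le(16+42\epsilon)d .$$
In Lemma C.2 we therefore have $h\le(16/17+103\epsilon)d$. For large $d$, it follows that $\|C\|\le25/d$, and so $\max_k\|C\mu_k\|\le150/\sqrt d$.

*Step 3: conclusion.* Stop the process at time $T$ or when $\max_k\|C\mu_k\|$ first reaches $200/\sqrt d$, whichever comes first. By Step 2, early stopping has $\mathbb P_0$-probability at most $3e^{-\epsilon^2d/2}\le0.05$.

By (6) and Itô's formula, the relative entropy between the stopped laws is
$$\mathbb E_0[-\log\mathcal L]=\frac{b^2}2\,\mathbb E_0\!\int\|C\mu_k\|^2\,dt\le\frac{b^2T\cdot200^2}{2d}\le2\cdot10^4\epsilon^{10}.$$
Pinsker's inequality bounds their total variation distance by $0.05$. Adding the probability of early stopping proves the claim. ∎

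### C.4 Proof of Theorem 4.3

*Case 1: $p\ge2d$.* Choose a unit vector $u$ that is not orthogonal to every $w^*-w$. Let the first $d-1$ rows of $\Gamma_0$ be $b\sqrt d$ times an orthonormal basis of $u^\perp$, and let its other rows be zero. For $k\ge d$, obtain $\Gamma_k$ by replacing row $k$ with $bu$.

Each $\Gamma_k$ has strength at most $b^2$, as the direction $u$ shows. Its strength is at least $b^2/2$: put weight $1/(2d)$ on each of the first $d-1$ rows and the rest on row $k$.

Let $T=\lfloor p/(100b^2)\rfloor$. Under $\mathbb P_{\Gamma_0,\theta}$, some $k\ge d$ is played at most $2T/p$ times in expectation during the first $T$ rounds. Each such play contributes $b^2(1+(u^\top\theta)^2)/2\le b^2$ to the relative entropy with respect to $\mathbb P_{\Gamma_k,\theta}$. The total is at most $1/50$.

Lemma C.1 and Pinsker's inequality give $\mathbb P_{\Gamma_k,\theta}(\mathcal E)\le\delta+0.1$. By $\delta$-correctness, $\mathbb P_{\Gamma_k,\theta}(\tau\le T)\le2\delta+0.1<1/2$.

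*Case 2: $p<2d$ and $d\ge d_0$.* Put $\Theta=(I+\theta\theta^\top)^{-1/2}$. For a $d\times d$ matrix $U$, let $\Gamma$ consist of $bU\Theta$ followed by $p-d$ zero rows.

The map $a\mapsto(\Theta a,\theta^\top\Theta a)$ is an isometry from $\mathbb R^d$ into $\mathbb R^{d+1}$. A play of instrument $k\le d$ is therefore equivalent to a draw from $N(bU_k,I_d)$, together with an independent standard Gaussian. The other instruments return pure noise. So Proposition C.4 applies with $T=\lfloor\epsilon^{10}d/b^2\rfloor$.

Under $\mathbb P_1$, we have $\Gamma\Theta^{-1}v=0$. Almost surely, $\Theta^{-1}v$ is not orthogonal to every $w^*-w$. Lemma C.1 gives $\mathbb P_1(\mathcal E)\le\delta$. Under $\mathbb P_0$, the matrix $\Gamma$ has rank $d$ almost surely, so $\delta$-correctness applies. Thus
$$\mathbb P_0(\tau\le T)\le2\delta+0.1\le0.2 .$$

For large $d$, the event $\|\Xi\|\le3\sqrt d$ has probability at least $0.9$ [23]. Some $U$ in this event therefore has $\mathbb P_{\Gamma,\theta}(\tau\le T)<1/2$. Its singular values lie in $[\sqrt d,7\sqrt d]$, and those of $\Theta$ lie in $[2^{-1/2},1]$. The uniform design on the first $d$ instruments gives $\gamma\ge b^2/2$. Also, $\gamma\le\max_\pi\operatorname{tr}A(\pi)/d\le49b^2$.

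*Case 3: $p<2d$ and $d<d_0$.* Let $\Gamma$ consist of $b\sqrt d\,I_d$ followed by zero rows, so that $\gamma=b^2$. Since $p<2d_0$, Theorem 4.2 gives the claim.

In Cases 1 and 2, $\gamma\ge b^2/2$ implies $\lfloor cp/\gamma\rfloor\le T$ for a sufficiently small absolute constant $c$. This completes the proof. ∎
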